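\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Leak}{\mathsf{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}_s}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Linear Mixing in Place of the Seed: Individual Security of Polar-Compressed Bernoulli Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid cryptosystem NU-HUNCC of Tarnopolsky and Cohen compresses non-uniform messages by a polar code of length $n$ with threshold $2^{-n^\beta}$, pads the unpolarized bits with a secret seed, and mixes the messages over $\ell$ links. The seed makes each compressed message almost uniform, a task that needs $\Omega(\sqrt n)$ bits. We ask how much seed the security of the mixture needs. We take independent memoryless Bernoulli messages with a common bias, any $0<\beta<1/2$, and a fixed linear mixer, such as a Cauchy matrix, applied to each polar index separately. The eavesdropper reads $w$ links, and any $k_s<\ell-w$ messages are to be hidden. First, we show that with the seed deleted and the compressor otherwise unchanged, the leakage in non-normalized variational distance still vanishes, as $n^{-\Theta(1)}$. Second, if the pad may be any function of the seed, the shortest seed for leakage $\epsilon$ has $\Theta(\log(1/\epsilon))$ bits, for $\log^3 n\le\log(1/\epsilon)\le n$. Leakage $2^{-n^\beta}$ therefore costs $\Theta(n^\beta)=o(\sqrt n)$ bits. Finally, if the seed must be used as a one-time pad on a set of indices, the same leakage costs $n^{h(\beta)+o(1)}$ bits, where $h$ is the binary entropy function.
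\end{abstract}

\section{Introduction}
We study the secret randomness needed to send compressed messages securely over a noiseless multipath network. Alice has $\ell$ messages and $\ell$ links to Bob. A computationally unbounded eavesdropper, IT-Eve, reads $w$ of the links. Individual security (IS), an idea that goes back to Carleial and Hellman in 1977 \cite{CH}, asks that she learn almost nothing about any $k_s$ of the messages. The other messages serve as the key, so no rate is lost. The HUNCC cryptosystem of Cohen et al.\ \cite{HUNCC} uses IS to resist an eavesdropper who reads every link: Alice mixes the messages, encrypts $\ell-w$ links, and relies on IS for the rest.

These schemes assume uniform messages. Han \cite{Han} and Hayashi \cite{Hayashi} showed that lossless compression does not deliver uniformity in variational distance. In 2013, Chou and Bloch \cite{CB} showed that a shared seed restores it, and that the seed must have $\Omega(\sqrt n)$ bits. Chou et al.\ \cite{CVBK} gave a polar version, in which the seed is a one-time pad on the unpolarized indices. Tarnopolsky and Cohen \cite{TC} placed this compressor in front of HUNCC and named the result NU-HUNCC. They estimate its seed at $n^{0.7214}$ to $n^{0.7331}$ bits per message. Their mixer is a random binning code in \cite{TC}, and the long version \cite{TClong} adds a linear one.

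The $\sqrt n$ bound concerns a single compressed message, but Eve never sees one. In the range $k_s<\ell-w$ of \cite[Definition 1]{TC}, a good linear mixer puts at least two messages from outside the protected set into every combination she can form. Linear compression commutes with addition \cite{KM}, so she sees the compressor applied to a source noisier than the one it was designed for. This suggests our question: \emph{what does the scheme leak if the seed is deleted, and how much seed buys a prescribed leakage?}

IS for non-uniform messages without a secret seed is known by other means. Matsumoto and Hayashi \cite{MH} obtain it from a randomly chosen linear map acting on all the message symbols at once. Their hashing argument does not apply to a polar transform followed by a matrix of constant size. For polar codes, the usual tool is the chain-rule bound of Mahdavifar and Vardy \cite{MV}, which charges each index with its predictability from all earlier polar bits. That bound does not vanish here, since the compressor keeps indices that stay predictable after mixing (Remark~\ref{rm:chain}).

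In this paper, we answer the question for independent Bernoulli messages, fixed $\ell$, $k_s<\ell-w$, and a linear mixer that acts index by index. First, we prove that the seedless scheme has polynomially small leakage, for the whole range $0<\beta<1/2$ of the polarization threshold. Second, we show that a seed of $O(\log(1/\epsilon))$ bits gives leakage $\epsilon$, and that no additive pad does better in order when $\log^3n\le\log(1/\epsilon)\le n$. At the leakage level of \cite{TC}, this is below the $\sqrt n$ barrier that binds every scheme built on uniform compression. Finally, we find the exact exponent of the shortest one-time pad on a set of indices at that level.

The proof reduces the problem to erasures and then studies the supports of subcodes. Several of its ideas come from other work. The use of the Efron--Stein inequality for a posterior mean follows Reeves and Pfister \cite{RP}. Thresholds of individual polar subchannels were studied for erasures by Ordentlich and Roth \cite{OR}. Our comparison of noise with erasures is a variant of Samorodnitsky's inequality \cite{Sam}, which Pathegama and Barg \cite{PB} applied to secrecy. Support weights were used for erasure decoding by Pfister, Sprumont and Z\'emor \cite{PSZ}. The analysis of a small-bias pad is that of Dodis and Smith \cite{DS}.

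\section{System Model}\label{sec:model}
Fix $0<p<1/2$ and put $\theta=1-2p$. Fix positive integers $\ell,w,k_s,\mu$ with $k_s<\ell-w$. Each of Alice's $\ell$ messages consists of $\mu$ rows of $n=2^m$ bits. There are $N=\ell\mu$ rows in all, and all their bits are independent Bernoulli$(p)$ variables. Bob receives all $\ell$ links. IT-Eve receives the contents $\underline Z_{\cW}$ of a set $\cW$ of $w$ links. We write $\underline V_{\cK}$ for the messages in a set $\cK$ of size $k_s$, and $\mathbb V(P,Q)=\sum_o|P(o)-Q(o)|$.

\begin{definition}[Leakage, as in \cite{TC}]
The leakage of a scheme is
\[
\Leak=\max_{\cW,\,\cK,\,\underline v}\ \mathbb V\big(p_{\underline Z_{\cW}|\underline V_{\cK}=\underline v},\,p_{\underline Z_{\cW}}\big).
\]
\end{definition}

We use $\log$ for base $2$, and $\logit x=\ln\frac{x}{1-x}$. The \emph{bias} of a bit $B$ is $\E(-1)^B$. The uniform distribution on the space at hand is $p_U$. Positive constants $c,C$, and those implied by asymptotic notation, may depend on the fixed parameters and on $\beta$ below, and may change from line to line. All statements are for sufficiently large $n$.

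\section{NU-HUNCC with a Linear Mixer and a Short Seed}\label{sec:scheme}
In this section, we describe the scheme and state the results.

\underline{\textit{Source coding scheme}}: We label the positions of a row $V$ by $\omega\in\{0,1\}^m$. We label the polar indices by words $s\in\{-,+\}^m$, ordered lexicographically with $-$ before $+$. The polar transform \cite{Arikan,ArikanSrc} is
\[
A_s=\bigoplus_\omega\chi_s(\omega)V_\omega,\qquad \chi_s(\omega)=\prod_{i:\,s_i=+}\omega_i .
\]
If $s$ has $j$ minuses, then $A_s$ is a parity of $2^j$ source bits. Let $H_s=H(A_s|A_{<s})$. Fix $0<\beta<1/2$, and put $\delta_n=2^{-n^\beta}$ and
\[
\cS=\{s:H_s\ge\delta_n\},\qquad \mathcal H_V=\{s:H_s>1-\delta_n\},\qquad \mathcal J_V=\cS\setminus\mathcal H_V .
\]
These are the sets used in \cite{TC}. Both $|\cS|/n$ and $|\mathcal H_V|/n$ tend to $h(p)$ \cite{ArikanSrc,CBA}.

A \emph{pad map} is any function $g:\F_2^d\to\F_2^{\cS}$. Each row is compressed to $A[\cS]\oplus g(U)$, where $U$ is a uniform $d$-bit seed. The seeds are independent of each other and of the source, and are known to Bob but not to Eve. The \emph{one-time pad on} $\mathcal P\subseteq\cS$ is the map that places $d=|\mathcal P|$ seed bits on $\mathcal P$ and zeros elsewhere. NU-HUNCC uses the one-time pad on $\mathcal J_V$.

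\underline{\textit{IS channel coding scheme}}: Fix a matrix $\Gamma\in\F_{2^\mu}^{\ell\times\ell}$ all of whose square submatrices are invertible. A Cauchy matrix has this property, and one exists when $2^\mu\ge2\ell$. For each $s\in\cS$, the $\mu$ compressed bits of a message at index $s$ are read, in a fixed basis, as one symbol of $\F_{2^\mu}$. Alice multiplies the column of $\ell$ symbols by $\Gamma$ and sends one entry on each link. Forming each symbol from the same index in $\mu$ rows is our choice, and the proofs depend on it.

\underline{\textit{Decoding at Bob}}: Bob inverts $\Gamma$, removes the pads, and runs successive cancellation on each row. His error probability is at most $Nn\delta_n$. Neither this bound nor the number of bits on the links depends on $g$.

The following theorems hold for this scheme in the model of Section~\ref{sec:model}.

\begin{theorem}[No seed]\label{thm:none}
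If $d=0$, then $(2n)^{-N}\le\Leak\le n^{-c}$ for some constant $c>0$.
\end{theorem}

Thus the seedless scheme is individually secure, although its leakage is not negligible in the cryptographic sense. The next theorem gives the cost of making it smaller.

\begin{theorem}[Shortest seed]\label{thm:seed}
Let $d(\epsilon)$ be the least $d$ for which some pad map gives $\Leak\le\epsilon$. Then $d(\epsilon)\le C\log(1/\epsilon)$ for all $0<\epsilon\le1/2$. Conversely, $d(\epsilon)\ge c\log(1/\epsilon)$ whenever $\log^3n\le\log(1/\epsilon)\le n$. In particular, $d(2^{-n^\beta})=\Theta(n^\beta)$.
\end{theorem}

\begin{theorem}[Shortest one-time pad]\label{thm:otp}
The smallest set $\mathcal P\subseteq\cS$ whose one-time pad gives $\Leak\le2^{-n^\beta}$ has size $n^{h(\beta)+o(1)}$.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:direct}, with two lemmas deferred to the appendices. The lower bounds are proved in Section~\ref{sec:converse}, where we also show that $k_s<\ell-w$ cannot be relaxed.

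We use some standard facts about polarization \cite{Arikan,ArikanSrc,RU}. For a word $u$ of any length, consider the transform of length $2^{|u|}$, and let $\xi_u$ be the conditional bias of $A_u$ given $A_{<u}$. Put $q_u=\E\xi_u^2$ and $z_u=\E\sqrt{1-\xi_u^2}$. The empty word has $q=\theta^2$, and
\begin{gather}
z_u^2\le1-q_u\le H_u\le z_u,\qquad q_u\le2(1-H_u),\qquad q_u\le 2(1-z_u),\label{eq:params}\\
z_{u+}=z_u^2,\qquad z_u\le z_{u-}\le2z_u-z_u^2,\qquad q_{u-}=q_u^2,\qquad q_{u+}\le2q_u.\label{eq:rec}
\end{gather}
Let $\pi_-(x)=x^2$ and $\pi_+(x)=2x-x^2$. Let $\pi_s$ be their composition along $s$, with the first letter applied first. Then \eqref{eq:params} and \eqref{eq:rec} give
\begin{equation}\label{eq:bec}
H_{us}\le1-\pi_s(1-z_u).
\end{equation}

\begin{remark}\label{rm:chain}
Let $s$ consist of $\lceil2\log m\rceil$ pluses followed by minuses. By \eqref{eq:params} and \eqref{eq:rec}, $H_s=2^{-\Theta(m^2)}$ for every fixed $p$. So $s\in\cS$, and even for the sum of two source rows, the bit at index $s$ is almost determined by all the earlier polar bits. A proof of Theorem~\ref{thm:none} has to use the fact that many of those bits are never sent.
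\end{remark}

\section{Security against IT-Eve\\(Achievability Proofs of Theorems~\ref{thm:none}--\ref{thm:otp})}\label{sec:direct}

\subsection{Eve's observations}
Fix $\cW$ and $\cK$. Eve sees $r=w\mu$ binary linear combinations of the compressed rows. A nontrivial sum of these has the form $\mathrm{Tr}(\sum_ic_iM_i)$, where $M_i$ is the $i$-th compressed message and $(c_i)$ is a nontrivial combination of $w$ rows of $\Gamma$. At most $w-1$ of the $c_i$ vanish. So the sum involves at least $\ell-k_s-w+1\ge2$ messages outside $\cK$.

Apply Gaussian elimination to the coefficients of the rows outside $\cK$. On those source rows, the $r$ combinations become
\[
Y_i=V_i\oplus T_i,\qquad i=1,\dots,r,
\]
where $V_1,\dots,V_r$ are distinct rows and each $T_i$ is a nonempty sum of the remaining rows outside $\cK$. Every nonempty sum of the $Y_i$ involves at least two source rows.

For $\cT\subseteq\cS$, let $O_{\cT}$ consist of the polar bits of $Y_1,\dots,Y_r$ with indices in $\cT$. Given $\underline V_{\cK}=\underline v$, Eve's view is, up to a fixed bijection, $O_{\cS}\oplus Q$ plus a constant depending on $\underline v$. Here $Q$ is the contribution of the pads. It is independent of $O_{\cS}$, and its law does not depend on $\underline v$. The triangle inequality gives
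\begin{equation}\label{eq:leak}
\Leak\le2\max_{\cW,\cK}\mathbb V(p_{O_{\cS}\oplus Q},p_U).
\end{equation}

\subsection{Reduction to erasures}
For a word $u$, take rows of length $2^{|u|}$, and let $B_{i,u}$ be the polar bit of $Y_i$ at index $u$. Its \emph{predecessors} are the bits $B_{i',u'}$ with $u'<u$ and any $i'$, together with the bits $B_{i',u}$ with $i'<i$. Let $\bar q_{i,u}$ be the mean square of the conditional bias of $B_{i,u}$ given its predecessors. The next lemma, proved in Appendix~\ref{app:bias}, measures what mixing gains after a bounded number of polarization steps.

\begin{lemma}\label{lem:bias}
For every $1<\lambda_0<2$ there is a finite set $\cU$ of words, depending only on $p,N,\lambda_0$, such that every infinite word has exactly one prefix in $\cU$, and $\bar q_{i,u}\le(1-z_u)^{\lambda_0}$ for all $u\in\cU$ and all $i$.
\end{lemma}

Since $\beta<1/2$, we can fix
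\[
\frac1{1-\beta}<\lambda<\lambda_1<\lambda_0<2 .
\]
Take $\cU$ from Lemma~\ref{lem:bias}. For $u\in\cU$, put $m'=m-|u|$ and
\[
x=1-z_u,\qquad y=x^\lambda,\qquad y_1=x^{\lambda_1},\qquad y_0=x^{\lambda_0}.
\]
These constants satisfy $0<y_0<y_1<y<x<1$. Let $\cT_u=\{s\in\{-,+\}^{m'}:us\in\cT\}$. For $\Omega\subseteq\{0,1\}^{m'}$, let $\mathcal N_u(\Omega)$ be the space of functions in $\mathrm{span}\{\chi_s:s\in\cT_u\}$ that are supported in $\Omega$, and let $\nu_u(\Omega)$ be its dimension. We write $\Omega_y$ for a random set containing each point independently with probability $y$.

\begin{lemma}\label{lem:erasure}
Let $\rho(o)=2^{r|\cT|}\Prob[O_{\cT}=o]$. For $0<\gamma\le1$,
\begin{equation}\label{eq:renyi}
\E\,\rho(O_{\cT})^{\gamma/(r|\cU|)}\le\max_{u\in\cU}\E\,2^{\gamma\nu_u(\Omega_{y_0})}.
\end{equation}
Moreover, the divergence in bits satisfies
\begin{equation}\label{eq:kl}
\mathbb D(p_{O_{\cT}}\|p_U)\le r\sum_{u\in\cU}\E\,\nu_u(\Omega_{y_0}).
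\end{equation}
\end{lemma}

\begin{proof}
Split $O_{\cT}$ into blocks $(i,u)$, each holding the bits of $Y_i$ whose index begins with $u$. Order the blocks by $u$ and then by $i$. Then $\rho(O_{\cT})=\prod\rho_{i,u}$, where $\rho_{i,u}$ is the conditional density of the block given the earlier blocks, taken relative to $p_U$ and evaluated at the outcome. We show that
\begin{equation}\label{eq:block}
\E\rho_{i,u}^\gamma\le\E\,2^{\gamma\nu_u(\Omega_{y_0})}.
\end{equation}
H\"older's inequality then gives \eqref{eq:renyi}, and comparing derivatives at $\gamma=0$ gives \eqref{eq:kl}.

The first $|u|$ polarization steps produce independent copies $B_\omega$, $\omega\in\{0,1\}^{m'}$, of $B_{i,u}$, each with its own predecessors. The block equals $LB$, where the matrix $L$ has rows $\chi_s$, $s\in\cT_u$. The earlier blocks are functions of the predecessors. By convexity of $v\mapsto v^{1+\gamma}$, conditioning on all the predecessors can only increase the left side of \eqref{eq:block}. Under this conditioning the $B_\omega$ are independent. Their biases $\xi_\omega$ are independent random variables with $\E\xi_\omega^2\le y_0$.

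For fixed biases, let $f$ be the density of $LB$, and let $\Psi(\xi)=\avg_of(o)^{1+\gamma}$. We must bound $\E\Psi(\xi)$. Fix $\omega$, and let $l$ be the corresponding column of $L$. As a function of $\xi_\omega$,
\[
f(o)=f_0(o)\big(1+\xi_\omega f_1(o)\big),
\]
where $f_0(o\oplus l)=f_0(o)\ge0$, $f_1(o\oplus l)=-f_1(o)$ and $|f_1|\le1$. The odd terms of the binomial series cancel, so
\[
\Psi=\sum_{j\ge0}\binom{1+\gamma}{2j}\,\xi_\omega^{2j}\,\avg_o\big(f_0^{1+\gamma}f_1^{2j}\big).
\]
All coefficients are nonnegative for $0<\gamma\le1$, and $\E\xi_\omega^{2j}\le y_0$ for $j\ge1$. Replacing $\xi_\omega$ by a Bernoulli$(y_0)$ variable therefore does not decrease $\E\Psi$. After this is done for every $\omega$, the bits in $\Omega_{y_0}$ are zero and the others are uniform. Then $LB$ is uniform on a subspace of codimension $\nu_u(\Omega_{y_0})$, and $\Psi=2^{\gamma\nu_u(\Omega_{y_0})}$.
\end{proof}

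\subsection{The erasure problem}
Fix $u\in\cU$. The \emph{leading word} of a nonzero function $\{0,1\}^{m'}\to\F_2$ is the largest $s$ for which $\chi_s$ occurs in its expansion. A space of dimension $j$ has exactly $j$ leading words. The usual erasure recursion says that
\begin{equation}\label{eq:lead}
\Prob[\text{some function with leading word $s$ is supported in }\Omega_y]=\pi_s(y).
\end{equation}
To see this, split $\Omega_y$ into two slices according to $\omega_1$. A first letter $-$ reduces the question to their intersection, and a first letter $+$ reduces it to their union.

Let $\cE$ be the set of words of length $m'$ containing an interval in which the minuses outnumber the pluses by at least $m^{2/3}$. By Hoeffding's inequality,
\begin{equation}\label{eq:R}
R:=2^{m'}/|\cE|\ge m^{-2}\exp(m^{1/3}/2).
\end{equation}
The next lemma, proved in Appendix~\ref{app:rec}, confines the obstruction of Remark~\ref{rm:chain} to $\cE$.

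\begin{lemma}\label{lem:rec}
(a) $\sum_{s\in\cS_u\setminus\cE}\pi_s(y)\le n^{-c}$.

(b) At most $n^{h(\beta)+o(1)}$ words $s\in\cS_u$ have $\pi_s(y)\ge e^{-2n^\beta}$.
\end{lemma}

We handle the words of $\cE$ through the supports of the functions they lead.

\begin{lemma}\label{lem:null}
For $\cT=\cS$ and a sufficiently small constant $\gamma>0$, we have $\E\,2^{\gamma\nu_u(\Omega_{y_0})}\le1+n^{-c}$.
\end{lemma}

\begin{proof}
\emph{Step 1: large supports.} Consider a space of dimension $j$ whose leading words all lie in $\cE$. We claim that its support $X$, the union of the supports of its elements, has at least $Rj$ points.

Let $\mathcal I$ be the set of words obtained from the leading words by changing any number of minuses to pluses. Suppose that $\varphi$ has leading word $s$ and $s_i=-$. Then the leading word of $\omega_i\varphi$ is $s$ with its $i$-th letter changed to $+$, and $\omega_i\varphi$ vanishes wherever $\varphi$ does. So every word of $\mathcal I$ leads a function supported in $X$, and $|X|\ge|\mathcal I|$. This is the footprint bound \cite{GH}. Now $\mathcal I$ is an increasing set of words and $\cE$ is a decreasing one. Kleitman's inequality \cite{Kleitman} gives $j\le|\mathcal I\cap\cE|\le|\mathcal I||\cE|/2^{m'}$, which proves the claim.

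\emph{Step 2: thinning.} By \eqref{eq:lead} and Lemma~\ref{lem:rec}(a), with probability at least $1-n^{-c}$ all leading words of $\mathcal N_u(\Omega_y)$ lie in $\cE$. Fix such an $\Omega_y$. Keep each of its points independently with probability $\sigma$, and let $\phi(\sigma)$ be the mean of $\nu_u$ on the resulting set. Removing a point lowers $\nu_u$ by one if the point is in the support of $\mathcal N_u$, and leaves it unchanged otherwise. Russo's formula and Step 1 give
\[
\sigma\phi'(\sigma)=\E|\mathrm{supp}\,\mathcal N_u|\ge R\,\phi(\sigma).
\]
Hence $\phi(\sigma)\le n\sigma^R$. Taking $\sigma=y_1/y$ and using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:zero}
\Prob[\nu_u(\Omega_{y_1})\ge1]\le2n^{-c}.
\end{equation}

\emph{Step 3: the tail.} We use the threshold theorem of Tillich and Z\'emor \cite{TZ} in the following form. Let $\mathcal A$ be an increasing family of sets. Suppose that for each member, the number of points whose removal takes it out of $\mathcal A$ is either zero or at least $\Delta$. If $\Prob[\Omega_{y_1}\in\mathcal A]\le1/2$ and $y_0<y_1$, then
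\[
\Prob[\Omega_{y_0}\in\mathcal A]\le e^{-\kappa\Delta},\qquad \kappa=\big(\sqrt{-\ln y_0}-\sqrt{-\ln y_1}\big)^2 .
\]
The family $\{\nu_u\ge j\}$ qualifies with $\Delta=j$, because a space of dimension $j$ has at least $j$ points in its support. With \eqref{eq:zero}, this gives, for $j\ge1$,
\[
\Prob[\nu_u(\Omega_{y_0})\ge j]\le\min\{2n^{-c},e^{-\kappa j}\}\le\sqrt2\,n^{-c/2}e^{-\kappa j/2}.
\]
Choose $\gamma$ with $2^\gamma<e^{\kappa/2}$ and sum over $j$.
\end{proof}

\subsection{The three upper bounds}
Since $\cU$ is finite, Lemmas~\ref{lem:erasure} and~\ref{lem:null} give a constant $\gamma_0>0$ such that the density $\rho$ of $O_{\cS}$ satisfies
\begin{equation}\label{eq:main}
\E\,\rho(O_{\cS})^{\gamma_0}\le1+n^{-c}.
\end{equation}

\underline{\textit{Theorem~\ref{thm:none}}}: By Jensen's inequality, $\E\ln\rho(O_{\cS})\le n^{-c}/\gamma_0$. Pinsker's inequality and \eqref{eq:leak} give $\Leak\le2\sqrt{2n^{-c}/\gamma_0}$.

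\underline{\textit{Theorem~\ref{thm:seed}}}: If $\epsilon\ge n^{-c}$, no seed is needed. So we may assume that $\log n=O(\log(1/\epsilon))$. For every $0<\zeta<1$, Alon et al.\ \cite{AGHP} construct a map $g$ with $d\le2\log(n/\zeta)+O(1)$ such that every nontrivial parity of $g(U)$ has bias at most $\zeta$ in absolute value. The same bound holds for $Q$, since a nontrivial parity of $Q$ includes a nontrivial parity of the pad of one of $V_1,\dots,V_r$.

Split $\rho$ into the part where $\rho\le K$ and the part where $\rho>K$. By \eqref{eq:main} and Markov's inequality, the second part has mass at most $2K^{-\gamma_0}$. The first part has $L^2(p_U)$ norm at most $\sqrt K$, and adding $Q$ multiplies each of its nontrivial Fourier coefficients by at most $\zeta$ in absolute value. By Parseval's identity and Cauchy--Schwarz,
\[
\mathbb V(p_{O_{\cS}\oplus Q},p_U)\le\zeta\sqrt K+4K^{-\gamma_0}.
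\]
Take $K=(16/\epsilon)^{1/\gamma_0}$ and $\zeta=\epsilon/(4\sqrt K)$. Then $\Leak\le\epsilon$ and $d=O(\log(1/\epsilon))$.

\underline{\textit{Theorem~\ref{thm:otp}}}: Let $\mathcal P$ consist of the words $us$, with $u\in\cU$ and $s$ as in Lemma~\ref{lem:rec}(b). This set does not depend on $\cW$ or $\cK$, and its size is at most $n^{h(\beta)+o(1)}$. Put $\cT=\cS\setminus\mathcal P$. The pad $Q$ is uniform on the indices in $\mathcal P$ and zero elsewhere, so $\mathbb V(p_{O_{\cS}\oplus Q},p_U)=\mathbb V(p_{O_{\cT}},p_U)$. By \eqref{eq:lead}, $\E\nu_u(\Omega_{y_0})\le\sum_{s\in\cT_u}\pi_s(y)$. So the divergence in \eqref{eq:kl} is at most $Nne^{-2n^\beta}$, and $\Leak\le2\sqrt{2Nn}\,e^{-n^\beta}\le2^{-n^\beta}$. \qed

\section{Leakage through Short Parities\\(Converse Proofs of Theorems~\ref{thm:none}--\ref{thm:otp})}\label{sec:converse}
A function $\varphi=\sum_{s\in\cS}c_s\chi_s$ defines a parity of a compressed row. Let $|\varphi|$ be the size of its support, and let $\hat g(\varphi)$ be the bias of $\bigoplus_sc_sg(U)_s$.

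\begin{lemma}\label{lem:parity}
For every such $\varphi\ne0$, we have $\Leak\ge\big(\theta^{|\varphi|}\,|\hat g(\varphi)|\big)^N$.
\end{lemma}

\begin{proof}
Take one of the $\mu$ binary rows carried by a tapped link. It is a sum of compressed rows, with at least one from each message, since $\Gamma$ has no zero entry. Apply the parity to it. Given $\underline V_{\cK}=\underline v$, the resulting bit has bias $\pm\xi$, where $\xi\ge(\theta^{|\varphi|}|\hat g(\varphi)|)^N$ does not depend on $\underline v$. Both signs occur as $\underline v$ varies. The two conditional laws are at distance $2\xi$, so one of them is at distance at least $\xi$ from the unconditional law.
\end{proof}

By \eqref{eq:params} and \eqref{eq:rec},
\begin{equation}\label{eq:inS}
q_v\le\frac1{2n}\quad\Longrightarrow\quad H_s\ge\frac12\ \text{ for every $s\in\{-,+\}^m$ beginning with $v$}.
\end{equation}
Let $j$ be the least integer with $\theta^{2^{j+1}}\le1/(2n)$, so that $j=O(\log m)$. By \eqref{eq:inS}, every word beginning with $j$ minuses belongs to $\cS$.

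\underline{\textit{Theorem~\ref{thm:none}}}: Let $s$ consist of $j$ minuses followed by pluses. Then $|\chi_s|=2^j$, and $\theta^{2^j}>1/(2n)$ by the choice of $j$. Lemma~\ref{lem:parity} gives $\Leak\ge(2n)^{-N}$.

\underline{\textit{Theorem~\ref{thm:seed}}}: Put $\Lambda=\log(1/\epsilon)\in[m^3,n]$. Let $n_1=2^{m_1}$ be the largest power of two that is at most $\Lambda/\max\{1,2N\log(1/\theta)\}$. Apply the limit $|\mathcal H_V|/n\to h(p)$ at length $n_1$ with exponent $2/5$. With \eqref{eq:params}, it gives $D\ge h(p)n_1/2$ words $v$ of length $m_1$ such that
\[
q_v\le2\cdot2^{-n_1^{2/5}}\le\frac1{2n}.
\]
Extend each of them by pluses to length $m$. The extended words belong to $\cS$ by \eqref{eq:inS}. Their monomials span a space of dimension $D$, supported on one subcube of $n_1$ points.

Suppose that $\Leak\le\epsilon$ and $d<D$. The restriction of $g(U)$ to these $D$ indices takes at most $2^d$ values. By Parseval's identity, the sum of $\hat g(\varphi)^2$ over the space is at least $2^{D-d}\ge2$. So some $\varphi\ne0$ in it has $\hat g(\varphi)^2\ge2^{-d-1}$. By Lemma~\ref{lem:parity},
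\[
\epsilon\ge\theta^{Nn_1}2^{-N(d+1)/2}\ge\epsilon^{1/2}\,2^{-N(d+1)/2}.
\]
Hence $d(\epsilon)\ge\min\{D,\Lambda/N-1\}\ge c\Lambda$.

\underline{\textit{Theorem~\ref{thm:otp}}}: Choose an integer $J=\beta m-O(1)$ with $\theta^{N2^J}>2^{-n^\beta}$. Consider the words that begin with $j$ minuses and have $J$ minuses in all. They belong to $\cS$. If one of them is not padded, Lemma~\ref{lem:parity} gives $\Leak>2^{-n^\beta}$. So $|\mathcal P|\ge\binom{m-j}{J-j}=n^{h(\beta)-o(1)}$. \qed

\begin{remark}
The words just counted have $1-H_s\ge q_s/2\ge\theta^{2^{J+1}}/2\ge\delta_n$, so they lie in $\mathcal J_V$. Hence $|\mathcal J_V|\ge n^{h(\beta)-o(1)}$. For $\beta$ near $1/2$, the original seed is therefore longer than the estimate $n^{0.7331}$ in \cite{TC}.
\end{remark}

\begin{remark}
The condition $k_s<\ell-w$ is needed. If $k_s=\ell-w$, Eve can cancel all but one of the messages outside $\cK$, and all the other coefficients are then nonzero. Given $\underline v$, she obtains $A[\cS]$ for one source row, plus a function of the seeds, plus a shift. Every shift occurs for some $\underline v$. Averaging over the shifts shows that this variable is within $2\Leak$ of uniform. If $\Leak\to0$, it is a lossless, almost uniform compression with a seed of $Nd$ bits, and \cite{CB,CVBK} give $d=\Omega(\sqrt n)$.
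\end{remark}

\section{Conclusions and Future Work}
For independent Bernoulli messages, a fixed index-by-index linear mixer and $k_s<\ell-w$, mixing alone makes the polar compressor of NU-HUNCC individually secure. A seed is needed only to push the leakage below an inverse polynomial, and then $O(\log(1/\epsilon))$ bits suffice.

Our constants come from a compactness argument, so the results give no numerical guarantee at a given blocklength. Finding the exponent in Theorem~\ref{thm:none} is a natural next step. The proofs do not cover the nonlinear binning code of \cite{TC}, a growing number of links, or dependent messages.

\appendices
\section{Bias of the Mixed Rows (Proof of Lemma~\ref{lem:bias})}\label{app:bias}

\subsection{A noisier source}
For $0<t\le1$, flag each position of a source row independently with probability $1-t$. Replace the flagged bits by uniform bits, and reveal the flags. Let $q_u(t)$ and $z_u(t)$ be the parameters of this source. They lie in $(0,1)$, satisfy \eqref{eq:params} and \eqref{eq:rec}, and equal $q_u$ and $z_u$ at $t=1$.

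We use the standard channel description of these parameters \cite{Arikan,RU}. Let $D_1,D_2,\dots$ be independent, equal to $0,\theta,-\theta$ with probabilities $1-t,\ t(1-p),\ tp$. They are the soft outputs, on the all-zero input, of a binary symmetric channel with erasures. Define $F_u(D_1,\dots,D_{2^{|u|}})$ by $F_\emptyset=D_1$ and
\[
F_{u-}=F'F'',\qquad F_{u+}=\frac{F'+F''}{1+F'F''},
\]
where $F'$ and $F''$ are $F_u$ evaluated on the two halves of the variables.

This function is a posterior mean. Encode a uniform bit $\alpha$ recursively: a plus passes its bit to both halves, and a minus passes them two uniform bits whose sum is its bit. Then $F_u$, evaluated on the soft outputs, is the conditional bias of $\alpha$. Changing the signs of the $D_i$ along a codeword for $\alpha$ multiplies $F_u$ by $(-1)^\alpha$. On the all-zero input, given $|F_u|=v>0$, the sign of $F_u$ is negative with probability $(1-v)/2$. Hence
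\begin{gather}
q_u(t)=\E F_u^2=\E F_u,\qquad z_u(t)=\E\sqrt{1-F_u^2}=\E\sqrt{\tfrac{1-F_u}{1+F_u}},\label{eq:F}\\
\Prob[F_u\ge0]\ge\Prob[F_u\le0]\ge\tfrac14\big(1-q_u(t)\big).\label{eq:sign}
\end{gather}

\begin{lemma}\label{lem:three}
For every word $u$ and $0<t<1$,
\begin{align}
t\,\frac{d}{dt}\logit q_u(t)&\ge K_u(t):=\prod_{v:\ v-\text{ is a prefix of }u}\Big(1-\frac{1-q_v(t)}8\Big)^{-1},\label{eq:i}\\
z_u&\le z_u(t)^{1/t},\label{eq:ii}\\
1-q_{u+}(t)&\ge\frac{z_u(t)^2}{4\ln(2/z_u(t))}.\label{eq:iii}
\end{align}
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{eq:i}.} Let $\Var_i$ denote variance over $D_i$ alone. We first show, by induction on $u$, that every monotone function $\psi$ satisfies
\begin{equation}\label{eq:poincare}
\sum_i\E\Var_i\psi(F_u)\ge K_u(t)\Var\psi(F_u).
\end{equation}
The empty word gives equality. Now append a letter to $u$, and write $G(F',F'')$ for $\psi$ applied to the new function. It is symmetric, and monotone in each argument when the other is fixed. Its orthogonal decomposition gives $\Var G=2S_1+S_2$, where $S_1=\Var\E[G|F']$ and $S_2\ge0$ is the variance of the interaction term. Also $\E\Var(G|F'')=S_1+S_2$. Applying the induction hypothesis in each half gives
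\[
\sum_i\E\Var_iG\ge2K_u(t)(S_1+S_2).
\]
This is enough when the letter is $+$.

Suppose that the letter is $-$. Take four independent copies $F_1,\dots,F_4$ of $F_u$, and put $\Delta(v)=\psi(F_1v)-\psi(F_2v)$. Then
\[
\E\Delta(F_3)^2=2(S_1+S_2),\qquad\E\big(\Delta(F_3)-\Delta(F_4)\big)^2=4S_2 .
\]
If $F_3F_4\le0$, monotonicity gives $\Delta(F_3)\Delta(F_4)\le0$, so the squared difference is at least $\Delta(F_3)^2+\Delta(F_4)^2$. Given either one of $F_3,F_4$, this event has probability at least $\varepsilon=(1-q_u(t))/4$, by \eqref{eq:sign}. Hence $S_2\ge\varepsilon(S_1+S_2)$, and $\Var G\le(2-\varepsilon)(S_1+S_2)$. This proves \eqref{eq:poincare}.

Let $F_u^{(i)}$ be $F_u$ with $D_i$ set to zero. Differentiating the erasure probability of each coordinate in turn gives
\[
t\,q_u'(t)=\sum_i\Big(\E F_u^2-\E\big(F_u^{(i)}\big)^2\Big)=\sum_i\E\big(F_u-F_u^{(i)}\big)^2\ge\sum_i\E\Var_iF_u .
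\]
The second equality holds for a random codeword because $F_u^{(i)}$ is a conditional expectation of $F_u$. By the sign symmetry, it also holds for the zero codeword. The inequality holds because $F_u^{(i)}$ does not depend on $D_i$. By \eqref{eq:F}, $\Var F_u=q_u(t)(1-q_u(t))$, so \eqref{eq:poincare} gives \eqref{eq:i}.

\emph{Proof of \eqref{eq:ii}.} Take the $D_i$ without erasures. Let $G_\Omega$ be $\sqrt{(1-F_u)/(1+F_u)}$ with the variables outside $\Omega$ set to zero. Put $P(\Omega)=\Prob[\Omega_t=\Omega]$ and $G=\prod_\Omega G_\Omega^{P(\Omega)/t}$. The exponents of the factors that involve a given variable sum to one. Finner's inequality \cite{Finner} states that, in this situation, the mean of the product is at most the corresponding product of the means. Together with the inequality of arithmetic and geometric means, it gives
\[
\E G\le\prod_\Omega(\E G_\Omega)^{P(\Omega)/t}\le\Big(\sum_\Omega P(\Omega)\,\E G_\Omega\Big)^{1/t}=z_u(t)^{1/t}.
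\]
Let $P_\alpha$ be the law of the soft outputs given $\alpha$. The sign symmetry gives $\sum P_0G=\sum P_1G^{-1}=\E G$. By Cauchy--Schwarz, $z_u=\sum\sqrt{P_0P_1}\le\E G$.

\emph{Proof of \eqref{eq:iii}.} Put $z=z_u(t)$, $E'=1-F'^2$ and $E''=1-F''^2$. Averaging over the signs gives
\[
1-q_{u+}(t)=\E\frac{E'E''}{E'+E''-E'E''}\ge\frac12\E\min\{E',E''\}=\frac I2,\qquad I=\int_0^1\Prob[E'>v]^2\,dv .
\]
Also $z=\int_0^1\Prob[E'>v]\,dv/(2\sqrt v)$. Split this integral at $z^2/4$ and apply Cauchy--Schwarz to the upper part. This gives $z\le z/2+\frac12\sqrt{2I\ln(2/z)}$, so $I\ge z^2/(2\ln(2/z))$.
\end{proof}

\begin{lemma}\label{lem:stop}
Fix $0<t<1$ and $q_*>0$. Every infinite word has a prefix $u$ with $q_u\le q_*$ or $q_u(t)\le(1-z_u)^2$.
\end{lemma}

\begin{proof}
Suppose that some infinite word has no such prefix. By \eqref{eq:params}, all its prefixes satisfy
\begin{equation}\label{eq:stuck}
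q_u(t)\ge q_*^2/4,\qquad 1-q_u(t)\le2z_u .
\end{equation}
If $u+$ is a prefix and $z=z_u(t)$, then \eqref{eq:iii}, \eqref{eq:stuck} and \eqref{eq:ii} give
\[
\frac{z^2}{4\ln(2/z)}\le2z_{u+}\le2z^{2/t}.
\]
Since $t<1$, this bounds $z$, and hence $z_{u+}(t)$, away from zero. A minus does not decrease $z_u(t)$. So $z_u(t)\ge z_*>0$ for all prefixes.

It follows that $z_u\ge(1-q_u(t))/2\ge z_*^2/2$, and so $1-q_u\ge z_*^4/4$. Since $q_u(\cdot)$ is increasing, $1-q_u(t')\ge z_*^4/4$ for all $t'\le1$. Integrating \eqref{eq:i} over $[t,1]$, for a prefix with $j$ minuses, gives
\[
\logit q_u-\logit q_u(t)\ge\ln(1/t)\,(1-z_*^4/32)^{-j}.
\]
The left side is bounded, so the word has finitely many minuses. It ends in pluses only, and then $z_u(t)\to0$ by \eqref{eq:rec}. This is a contradiction.
\end{proof}

\subsection{Two bounds for the mixture}
We use repeatedly that further conditioning does not decrease a mean square bias.

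First, condition on the polar bits before $u$ in every source row. The bits of the source rows at index $u$ are then independent. Their biases are independent, each with mean square $q_u$. Every nonempty sum of $B_{1,u},\dots,B_{r,u}$ involves at least two of these bits, so its mean square bias is at most $q_u^2$. By Parseval's identity, the mean $\chi^2$ divergence of $(B_{i,u})_i$ from uniform is at most $2^Nq_u^2$. This also bounds the mean relative entropy in nats. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:first}
\bar q_{i,u}\le2^{N+1}q_u^2 .
\end{equation}

Second, look at a single position and condition on $Y_{i'}$ for all $i'\ne i$. Each value of $T_i$ has conditional probability at least $p^N$. Indeed, the remaining source bits can be chosen to produce that value, and the bits $V_{i'}$ can then be chosen to produce the given $Y_{i'}$. So we may generate $T_i$ as follows. With probability $2p^N$, independently of the conditioning, the position is flagged and $T_i$ is a fresh uniform bit. Otherwise, $T_i$ is drawn from the residual law and revealed. The bit $V_i$ is independent of all this. Up to a known shift, $Y_i$ is now the noisier source defined above, with $t=1-2p^N$. Hence
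\begin{equation}\label{eq:second}
\bar q_{i,u}\le q_u(t).
\end{equation}

Choose $q_*$ so that $2^{N+1}q^2\le(q/2)^{\lambda_0}$ for all $q\le q_*$. Let $\cU$ consist of the words that satisfy the conclusion of Lemma~\ref{lem:stop} and have no shorter prefix that does. Every infinite word has exactly one prefix in $\cU$, and $\cU$ is finite by K\"onig's lemma. If $q_u\le q_*$, then \eqref{eq:first} and \eqref{eq:params} give $\bar q_{i,u}\le(1-z_u)^{\lambda_0}$. Otherwise, \eqref{eq:second} gives $\bar q_{i,u}\le(1-z_u)^2\le(1-z_u)^{\lambda_0}$. \qed

\section{The Erasure Recursion (Proof of Lemma~\ref{lem:rec})}\label{app:rec}
Let $s\in\cS_u$. Let $x^{(j)}$ and $y^{(j)}$ be the images of $x$ and $y=x^\lambda$ under the first $j$ letters of $s$. Put $a_j=\logit x^{(j)}$ and $b_j=\logit y^{(j)}$. By \eqref{eq:bec} and the definition of $\cS$,
\begin{equation}\label{eq:end}
a_{m'}\le n^\beta,\qquad\text{while}\qquad\pi_s(y)\le e^{b_{m'}}.
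\end{equation}
In these coordinates, the letters act by
\[
\Theta_+(a)=a+\ln(2+e^a),\qquad\Theta_-(a)=a-\ln(2+e^{-a}).
\]
A \emph{run} is a maximal interval of equal letters. We need three observations.

\emph{(O1) A small gap forces few runs.} Both maps have derivative at least $1$. The composition $\Theta_-\circ\Theta_+$ has derivative at least $8/7$. Indeed, if $a\ge0$ then $\Theta_+'(a)\ge4/3$, and if $a\le0$ then $\Theta_+(a)\le\ln3$, where $\Theta_-'\ge8/7$. The other order is symmetric. So a prefix with $k$ runs multiplies $a_0-b_0>0$ by at least $(8/7)^{(k-1)/2}$. If $a_j-b_j\le8m$, the first $j+1$ letters therefore have $O(\log m)$ runs. There are only $m^{O(\log m)}=n^{o(1)}$ words of length at most $m$ with so few runs.

\emph{(O2) Large values persist.} For $a\ge0$ we have $\Theta_+(a)\ge2a$ and $\Theta_-(a)\ge a-\ln3$. So if $a_j\ge4m$ and $k$ pluses follow, then $a_{m'}\ge2^k\cdot2m$. Symmetrically, for $b\le0$ we have $\Theta_-(b)\le2b$ and $\Theta_+(b)\le b+\ln3$. So if $b_j\le-4m$ and $k$ minuses follow, then $b_{m'}\le-2^k\cdot2m$.

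\emph{(O3) A potential.} Put $\Xi_j=\lambda\log x^{(j)}-\log y^{(j)}$. Convexity gives $v^\lambda+(2-v)^\lambda\ge2$, which says that $\pi_+(v^\lambda)\le\pi_+(v)^\lambda$. Hence $\Xi_j\ge0$ for all $j$. A minus doubles $\Xi_j$. A plus adds $\lambda\log(2-x^{(j)})-\log(2-y^{(j)})$. This increment is always at least $-1$, and it is at least $\lambda-1-O(1/m)$ when $x^{(j)}\le1/m$.

\underline{\textit{Part (a)}}: The words with $b_{m'}\le-2m$ contribute at most $2^me^{-2m}\le1/n$ to the sum. Consider any other word $s\in\cS_u\setminus\cE$. By (O2), $b_j>-4m$ for all $j$. Put
\[
\eta=\tfrac13\Big(1-\frac1\lambda-\beta\Big)>0 .
\]
Let $\tau$ be the first time at which $a_j\ge4m$. Let $\tau'$ be the first time $j\ge\tau$ at which $b_j\ge-\eta m$. Either time is set to $m'$ if it does not exist.

By (O1), the first $\tau$ letters have $O(\log m)$ runs. Between $\tau$ and $\tau'$, each minus lowers $b_j$ by at least $\eta m$, and each plus raises it by at most $\ln3$. Since $b_j>-4m$, there are at most $6/\eta$ minuses in this stretch. So the first $\tau'$ letters also have $O(\log m)$ runs. Since $s\notin\cE$, every run of minuses is shorter than $m^{2/3}$. Thus only $o(m)$ of the first $\tau'$ letters are minuses.

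We claim that $b_{\tau'}<-\eta m$. Suppose otherwise. Then $\Xi_{\tau'}\le\log(1/y^{(\tau')})\le2\eta m$. Before time $\tau$, each run of pluses has only $O(\log m)$ steps with $x^{(j)}>1/m$. This is because a plus doubles $-\ln(1-x^{(j)})$, which lies between $1/m$ and $4m+1$ at such steps. So (O3) gives
\[
2\eta m\ge\Xi_{\tau'}\ge(\lambda-1)\tau-(\tau'-\tau)-o(m),
\]
and hence $\tau\le\tau'/\lambda+2\eta m+o(m)$. Since $s\notin\cE$, at least $(m-\tau')/2-o(m)$ of the letters after $\tau'$ are pluses. Using $1-1/\lambda<1/2$, the number of pluses after $\tau$ is at least
\[
(\tau'-\tau)+\frac{m-\tau'}2-o(m)\ge\Big(1-\frac1\lambda-2\eta\Big)m-o(m)=(\beta+\eta)m-o(m).
\]
In particular $\tau<m'$, so $a_\tau\ge4m$. Then (O2) gives $a_{m'}>n^\beta$, which contradicts \eqref{eq:end}. This proves the claim.

The claim forces $\tau'=m'$. So the whole word has $O(\log m)$ runs, and $\pi_s(y)\le e^{-\eta m}$. These words contribute at most $n^{o(1)}e^{-\eta m}$, which proves (a).

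\underline{\textit{Part (b)}}: Here $a_{m'}\le n^\beta$ and $b_{m'}\ge-2n^\beta$. Cut the word at the first time that $a_j\ge4m$ or $b_j\le-4m$, or at its end if there is no such time. By (O1), there are $n^{o(1)}$ choices for the first part. By (O2), the second part has at most $\beta m$ pluses or at most $\beta m$ minuses. There are at most $2\cdot2^{h(\beta)m}$ choices for it, which proves (b). \qed

\end{document}
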